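# A Short Proof of the Performance Guarantee for Semi-supervised Graph 2-Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-supervised graph 2-clustering the vertices of a graph are split into two clusters, each containing a prescribed nonempty set of vertices. The cost of a split is the number of adjacent pairs that it separates plus the number of nonadjacent pairs that it keeps together. Il'ev, Il'eva, and Morshinin showed that a local search algorithm solves this NP-hard problem within a factor of 2.

We give a short, self-contained proof of their theorem. It examines a single solution met by the search, one that misplaces the fewest vertices, and counts the errors at each vertex. For the same algorithm on $n$ vertices, the proof gives the slightly stronger guarantee $2-1/n$.

**Keywords:** Graph clustering · Local search · Performance guarantee

## 1 Introduction

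In graph clustering, objects are represented by vertices and similar objects are joined by edges. One looks for a grouping of the vertices that contradicts the graph on as few pairs as possible. The problem is *semi-supervised* when the groups of some vertices are prescribed.

All graphs below are finite and simple. A *cluster graph* is a disjoint union of complete graphs, whose vertex sets are its *clusters*. The *distance* between graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$ is $\rho(G_1,G_2)=|E_1\Delta E_2|$. We study the following problem from [5].

**$\mathbf{SSGC}_2$ (Set Semi-supervised Graph 2-Clustering).** The input is a graph $G=(V,E)$ with two disjoint nonempty sets $Z_1,Z_2\subset V$. A *feasible solution* is a cluster graph $M$ on $V$ with exactly two clusters $X_1\supseteq Z_1$ and $X_2\supseteq Z_2$. Find a feasible solution minimizing $\rho(G,M)$.

The case $|Z_1|=|Z_2|=1$ is called $\mathbf{SGC}_2$, and the problem with two nonempty clusters and no prescribed vertices is called $\mathbf{GC}_2$. All three problems are NP-hard [5,8].

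For the unsupervised problem with at most two clusters, Bansal, Blum, and Chawla [1] obtained the factor 3 in 2004 by trying each vertex together with its neighbors as a cluster. In 2006, Giotis and Guruswami [3] gave a randomized approximation scheme. In 2008, Coleman, Saunderson, and Wirth [2] proved, by means of switching, that adding local search to the algorithm of [1] gives the factor 2. Il'ev, Il'eva, and Morshinin obtained this factor without switching for $\mathbf{GC}_2$ [4] and then for $\mathbf{SSGC}_2$ [5]; see also [6].

The proof in [5] splits $V$ into the four intersections of the current and optimal clusters. It then uses a lemma on the starting solutions, an eight-term formula for the excess cost, and a bound of $n/2$ on the contribution of each misplaced vertex. For the proofs of all three it refers to [4].

In this paper we prove the main theorem of [5] in full, using no outside result. The plan is inherited from [2,4,5]: start from a vertex with the fewest errors in an optimal solution, and charge about $n/2$ to each misplaced vertex. The simplification is to express both the rule of the search and the excess cost through one quantity, the number of errors at a vertex. The four intersections then disappear, and the key bound follows from a single comparison with the optimal solution.

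## 2 Problem $\mathbf{SSGC}_2$

### 2.1 Notation and an Auxiliary Proposition

Fix $G$, $Z_1$, $Z_2$, and put $n=|V|$ and $h=(n-1)/2$. Vertices outside $Z_1\cup Z_2$ are called *free*. In every feasible solution, the cluster containing $Z_i$ has number $i$.

An *error* of a feasible solution $M$ is a pair of vertices that is an edge in exactly one of $G$ and $M$. Thus $M$ has $\rho(G,M)$ errors. Let $e_M(u)$ be the number of errors of $M$ that contain the vertex $u$.

**Lemma 1.** *Let $M$ and $M'$ be feasible solutions, and let $S$ be the set of vertices whose cluster numbers in $M$ and $M'$ differ. Then*

$$\rho(G,M)-\rho(G,M')=\sum_{u\in S}\big(e_M(u)-e_{M'}(u)\big), \tag{1}$$

$$e_M(w)-e_{M'}(w)\le |S|\quad\text{for every } w\notin S. \tag{2}$$

*Proof.* The graphs $M$ and $M'$ differ precisely on the pairs with exactly one end in $S$, so all other pairs cancel in the differences above. Each pair with exactly one end in $S$ is counted once on each side of (1), and a vertex $w\notin S$ lies in $|S|$ such pairs. $\square$

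### 2.2 Local Search Procedure

Moving a free vertex $u$ to the other cluster keeps a solution $M$ feasible. Among the $n-1$ pairs containing $u$, the move exchanges errors and non-errors, and it affects no other pair. Hence it decreases $\rho(G,M)$ by

$$\delta(u)=e_M(u)-\big(n-1-e_M(u)\big)=2\big(e_M(u)-h\big). \tag{3}$$

The local search of [5] moves a free vertex with the largest decrease $\delta(u)$ for as long as that decrease is positive. By (3), it can be written as follows.

**Procedure LS.**

**Input:** a feasible solution $M$.

**Iteration.** While some free vertex $u$ has $e_M(u)>h$, choose a free vertex $w$ with the largest $e_M(w)$ and update $M$ by moving $w$ to the other cluster. Ties are broken arbitrarily.

**Output:** the final solution $M$.

Every move lowers $\rho(G,M)$, so the procedure stops after at most $\binom n2$ moves.

### 2.3 2-Approximation Algorithm for Problem $\mathbf{SSGC}_2$

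Here is the algorithm of [5], with its cases written as one formula. A free vertex gives two starting solutions, and a vertex of $Z_1\cup Z_2$ gives one.

**Algorithm $\mathbf A_1$.**

**Input:** $G$, $Z_1$, $Z_2$.

**Step 1.** For each $i\in\{1,2\}$ and each $v\in V\setminus Z_{3-i}$, run **LS** from the feasible solution $M_{v,i}$ with clusters

$$X_i=\big(\{v\}\cup N_G(v)\cup Z_i\big)\setminus Z_{3-i},\qquad X_{3-i}=V\setminus X_i,$$

where $N_G(v)$ is the set of neighbors of $v$ in $G$.

**Step 2.** Among the outputs of these runs, return a solution $M_1$ at the least distance from $G$.

**Theorem 1.** *Let $G=(V,E)$ be a graph on $n$ vertices, let $Z_1,Z_2\subset V$ be disjoint and nonempty, and let $M^*$ be an optimal solution to $\mathbf{SSGC}_2$. However ties are broken, the output $M_1$ of algorithm $\mathbf A_1$ satisfies*

$$\rho(G,M_1)\le\Big(2-\frac1n\Big)\rho(G,M^*)\le 2\rho(G,M^*).$$

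*Proof.* Let $v$ be a vertex minimizing $e_{M^*}$ over $V$, and put $d=e_{M^*}(v)$. Every error has two ends, so $nd\le 2\rho(G,M^*)$. Call a vertex *misplaced* in a feasible solution if its cluster number there differs from its cluster number in $M^*$. Only free vertices can be misplaced.

Let $i$ be the cluster number of $v$ in $M^*$. Then $v\notin Z_{3-i}$, so the algorithm runs **LS** from $M_{v,i}$. In $M_{v,i}$ the vertex $v$ is not misplaced. A free vertex $u\ne v$ is put with $v$ exactly when $uv\in E$, so it is misplaced only if $uv$ is an error of $M^*$. Thus $M_{v,i}$ has at most $d$ misplaced vertices.

Among all solutions met in this run, including the first and the last, choose a solution $M$ with the fewest misplaced vertices. Let $S$ be the set of these vertices, so that $|S|\le d$. We claim that

$$e_M(u)\le h+d\quad\text{for every } u\in S. \tag{4}$$

Otherwise **LS** does not stop at $M$, and the free vertex $w$ that it moves has $e_M(w)>h+d$. We have $w\notin S$, since moving a vertex of $S$ would leave fewer misplaced vertices. So (2) gives $e_{M^*}(w)>h$. By (3), moving $w$ then improves the optimal solution $M^*$, a contradiction.

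Now apply (1) and (4), and recall that $e_{M^*}(u)\ge d$ for every $u$:

$$\rho(G,M)-\rho(G,M^*)=\sum_{u\in S}\big(e_M(u)-e_{M^*}(u)\big)\le |S|\,h\le \frac{d(n-1)}2\le\Big(1-\frac1n\Big)\rho(G,M^*).$$

Later moves only lower the distance to $G$, and Step 2 takes the best output. Hence $\rho(G,M_1)\le\rho(G,M)$, and the theorem follows. $\square$

Taking $Z_1=\{z_1\}$ and $Z_2=\{z_2\}$ gives the second theorem of [5], with the same improvement.

**Theorem 2.** *For every instance of $\mathbf{SGC}_2$ on an $n$-vertex graph $G$ with optimal solution $M^*$, algorithm $\mathbf A_1$ returns a solution $M_1$ with $\rho(G,M_1)\le(2-1/n)\,\rho(G,M^*)$.*

**Remark 1.** The nonemptiness of $Z_1$ and $Z_2$ served only to number the clusters and to keep them nonempty. If solutions are taken to be ordered partitions $(X_1,X_2)$ with empty parts allowed, the proof applies unchanged to $Z_1=Z_2=\emptyset$. It therefore also gives the factor 2 for the problem with at most two clusters studied in [2].

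**Remark 2.** The summand $e_M(u)-e_{M^*}(u)$ equals the four-term quantity $\alpha_{t+1}(u)$ of [5] when the current solution there is $M$. So (1) replaces Lemma 2 of [5], and (4) replaces its key inequality $\alpha_{t+1}(u)\le n/2$. The elementary facts we use are known. Moving a set of vertices acts on the graph of errors as a Seidel switching, the operation used in [2]. The degree bound $(n-1)/2$ for a graph with the fewest edges in its switching class is folklore [7, Proposition 1]. Bounding the change at one vertex by the number of misplaced vertices, as in (2), also occurs in [3, Sect. 4.1]. Our detailed comparison is with the text of [5]; for [2,4,6] we have relied on the account in [5] and on published abstracts.

## References

1. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56**, 89–113 (2004)
2. Coleman, T., Saunderson, J., Wirth, A.: A local-search 2-approximation for 2-correlation-clustering. In: ESA 2008. LNCS, vol. 5193, pp. 308–319. Springer, Heidelberg (2008)
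3. Giotis, I., Guruswami, V.: Correlation clustering with a fixed number of clusters. Theory Comput. **2**, 249–266 (2006). Section number as in arXiv:cs/0504023
4. Il'ev, V., Il'eva, S., Morshinin, A.: A 2-approximation algorithm for the graph 2-clustering problem. In: MOTOR 2019. LNCS, vol. 11548, pp. 295–308. Springer, Cham (2019)
5. Il'ev, V., Il'eva, S., Morshinin, A.: An approximation algorithm for a semi-supervised graph clustering problem. In: MOTOR 2020. CCIS, vol. 1275, pp. 23–29. Springer, Cham (2020)
6. Il'ev, V.P., Il'eva, S.D., Morshinin, A.V.: 2-Approximation algorithms for two graph clustering problems. J. Appl. Ind. Math. **14**, 490–502 (2020)
7. Jelínek, V., Jelínková, E., Kratochvíl, J.: On the hardness of switching to a small number of edges. arXiv:1603.00254 (2016)
8. Shamir, R., Sharan, R., Tsur, D.: Cluster graph modification problems. Discrete Appl. Math. **144**(1–2), 173–182 (2004)
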